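# Measurement-Based Monitoring of Multipath Networks: Missing Information and Critical Loss Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a balanced multicast tree, loss inference from edge monitors does not scale at any fixed loss rate. We study probes flooded through a known layered network in which a node may have several parents. Link losses are independent, with rates in a fixed closed subinterval of $(0,1)$. Suppose that the number of parents of a node and the number of children shared by two nodes are bounded, that every unmonitored node has at least $D$ children, and that no relay has more than $O(D)$. For large $D$, we prove that the missing information matrix is at most $e^{-cD}$ times the complete information matrix, whatever the depth and the wiring. Edge monitors are then almost as informative as monitors at every node. Under the same assumptions, an EM procedure estimates all $d$ loss rates to within $\delta$ from $O(p_{\min}^{-1}\delta^{-2}\ln d)$ probes, where $p_{\min}$ is the least probability that a probe reaches a link. We bound its number of iterations but not its running time. Finally, we consider butterfly networks with $r\ge2$ parents per node, large fan-out $D$ and a uniform loss rate. Scalability, meaning linearly many probes and an EM convergence rate bounded away from zero, holds for loss rates from order $(\ln D/D)^{1/(r-1)}$ up to the exact critical value $1-1/r$. It fails at and above that value, and it also fails below order $D^{-1/(r-1)}$.**

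***Index Terms*—EM algorithm, flooding, missing information, network tomography, noisy-OR networks, sample complexity, scalability.**

## I. Introduction

NETWORK TOMOGRAPHY is useful in a large network only if its cost grows slowly with the size of that network. Ji and Elwalid [1] made this requirement precise for loss inference on multicast trees. They asked when the number of probes is linear in the number of unknowns. They traced both this number and the speed of the expectation-maximization (EM) algorithm to the information missing at unmonitored nodes. Their analysis points to a critical loss rate, and to a rule of thumb under which the number of probes is inversely proportional to the probability that a probe arrives. It provides lower bounds under an unverified condition on the missing information matrix, and it leaves more general networks open.

On a balanced tree, no fixed loss rate is scalable. A probe has one route to each node, and its chance of surviving that route decays exponentially with the depth. The natural remedy is to give each node several parents. But redundancy also conceals losses, since a monitor cannot tell which route delivered a probe. Can a deep network be redundant enough to deliver its probes and still reveal its internal losses at the edge? We show that it can.

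How much information is missing? We consider known layered networks with independent losses whose rates stay away from 0 and 1. We impose three local conditions: nodes have few parents, two nodes share few children, and fan-outs are large and comparable. Theorem 1 shows that the fraction of missing information is then exponentially small in the fan-out. This holds in every direction of the parameter space and at every depth. The rule of thumb of [1] follows for all these networks, with matching upper and lower bounds.

How many probes does an actual estimator need? Theorem 2 gives a finite-sample answer under the same conditions, without an initial guess. When arrival probabilities are bounded below, logarithmically many probes suffice to estimate every link. This order is optimal even if every node is monitored.

Is there a critical loss rate? Theorem 3 finds two transitions in butterfly networks with large fan-out and uniform losses. When losses are too frequent, probes die out, and we locate this transition exactly. When losses are too rare, redundancy masks them, and we locate this transition up to a logarithmic factor. Thus small losses, the best case for a tree, can be a bad case for a multipath network.

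The work closest to ours in networking starts from the tree estimator of [2]. General topologies have been covered by several trees, with each probe following one of them [3], [4]. They have also been treated by network coding, in which packet contents identify the working paths [5]. In our setting a monitor records one bit per probe, and the model is a multilayer noisy-OR network. Such networks have been learned when there is one hidden layer [6], [7]. For several hidden layers, [8] treats randomly wired sparse threshold networks. The papers [9], [10] prove identifiability, using single-parent children or generic parameters, and consistency for a fixed network. Size-independent conditioning of the likelihood is known for binary trees with symmetric low-noise links [11], with a finite-sample guarantee that is exponential in the diameter [12]. Several of these works also learn the graph or run in polynomial time, which we do not. We know of no earlier depth-independent bound on the missing information when every child of a hidden node may have other parents.

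Our proof compares two explanations of the same measurement. Exchanging the clusters on which two configurations disagree is an idea of van den Berg [13], and we bound these clusters by a Peierls argument [14]. The direct argument needs global expansion, which our local conditions do not imply. We instead describe each cluster by a small witness, in the spirit of [15], built from the random losses themselves. The use of fresh samples in each EM iteration follows [16].

Section II states the problem, Section III gives the missing data formulation, and Section IV defines scalability. Section V presents the results, and Section VI discusses their use. Section VII concludes. The proofs are in the appendices.

## II. Problem

Consider a known directed network whose nodes are arranged in layers $0,1,2,\dots$. Each of its $d$ links joins one layer to the next. Layer 0 consists of one or more sources, which release each probe together. A node in layer 1 has exactly one parent, and a node in a later layer has at least one.

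A node that receives at least one copy of a probe sends one copy to each child. Link $e$ drops its copy with unknown probability $\varepsilon_e\in[\varepsilon_-,\varepsilon_+]$, where $0<\varepsilon_-\le\varepsilon_+<1$ are known. Links and probes are independent. We regard every link as passing or dropping whether or not a copy reaches it.

Let $X_v=1$ if node $v$ holds the probe, and $X_v=0$ otherwise. We call $v$ *active* or *silent* accordingly. The sources and the nodes with monitors are *observable*, and $Y$ is the vector of their states. The task is to estimate all the $\varepsilon_e$ from $n$ independent copies of $Y$. The *arrival probability* of a link $e=(u,v)$ is $p_e=\Pr(X_u=1)$, and $p_{\min}=\min_e p_e$.

*Definition:* The network is an $(r,D,K)$-*network* if

1. every node has at most $r$ parents;
2. every unobservable node has at least $D$ children, and every nonsource node has at most $KD$;
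3. any two nodes have at most $K$ common children.

In particular, the monitors may be confined to the last layer. Some restriction like the third is necessary. Two unobservable nodes with the same parents, children and loss rates can be exchanged, which makes the observed information singular.

## III. Missing Data Formulation

### A. Model

The complete data are the states $X$ of all nodes. Put $\theta_e=-\ln\varepsilon_e$, and let $\Theta$ be the box of permitted vectors $\theta$. Write $\mathrm{pa}(v)$ for the parents of $v$. The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. Given the states of its parents, $v$ is silent with probability $q_v(x)=\exp(-\sum_{u\in\mathrm{pa}(v)}\theta_{uv}x_u)$. Hence

$$P_\theta(x)=\prod_v k_v^\theta(x),\qquad k^\theta_v(x)=\begin{cases}q_v(x),&x_v=0,\\ 1-q_v(x),&x_v=1,\end{cases}\tag{1}$$

where the product runs over nonsource nodes. We write $k_v$ for $k_v^\theta$ at the true parameter.

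A nonsource node is *dead* if all its parents are silent. A configuration is *feasible* if no dead node is active. These are exactly the configurations of positive probability, for every parameter in $\Theta$.

### B. Information Matrices

The complete score for $e=(u,v)$ is zero if $x_u=0$, and otherwise

$$s_e(x)=\frac{x_v}{1-q_v(x)}-1.\tag{2}$$

Thus $|s_e(x)|\le x_u/(1-\varepsilon_+)$. The complete, observed and missing information matrices [17] are

$$I_{\rm com}=\mathrm{Cov}(s),\quad I_{\rm obs}=\mathrm{Cov}(\mathbf E[s\mid Y]),\quad I_{\rm miss}=I_{\rm com}-I_{\rm obs}=\mathbf E\,\mathrm{Cov}(s\mid Y).\tag{3}$$

Appendix I shows that, in the semidefinite order,

$$\varepsilon_-^{r^2}\,\mathrm{diag}(p_e)\preceq I_{\rm com}\preceq\frac r{1-\varepsilon_+}\,\mathrm{diag}(p_e).\tag{4}$$

### C. Estimation

*1) Expectation Step:* Take a current estimate $\beta\in\Theta$ and a batch of measurements. For each $v$, compute the law of the states on its family under $P_\beta(\cdot\mid Y)$. Let $\nu_v$ be the average of these laws over the batch.

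*2) Maximization Step:* The new estimate maximizes $\sum_v\sum_z\nu_v(z)\ln k_v^{\beta'}(z)$ over $\beta'\in\Theta$. Here $z$ ranges over the feasible state patterns of the family of $v$.

*3) Initialization:* Among feasible configurations that agree with $Y$, let $\hat X(Y)$ be one with the most dead nodes. This rule uses no loss rates. The first estimate is the result of a maximization step in which $\nu_v$ is the empirical law of $\hat X(Y)$ on the family of $v$.

## IV. Scalability

Following [1], we measure performance by

$$n(\delta)=\frac{\mathrm{Tr}(I_{\rm obs}^{-1})}{\delta},\qquad \lambda=\text{the smallest eigenvalue of }I_{\rm com}^{-1}I_{\rm obs}.\tag{5}$$

The first quantity is the number of probes at which the Cramér–Rao bound on the total squared error equals $\delta$. It is infinite if $I_{\rm obs}$ is singular. The second is the large-sample convergence rate of EM: near the solution, the slowest component of the error is multiplied by $1-\lambda$ in each iteration [17]. Replacing $\theta_e$ by $\varepsilon_e$ changes $n(\delta)$ by a bounded factor and leaves $\lambda$ unchanged.

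*Definition of Scalability:* Monitoring is *scalable* for a sequence of networks if $n(\delta)=O(d/\delta)$ and $\lambda$ is bounded away from zero.

The first requirement is the definition in [1], with $d$ counting links. The second formalizes the concern with convergence time expressed there. Since $I_{\rm obs}\preceq I_{\rm com}$, (4) gives

$$n(\delta)\ge\frac{1-\varepsilon_+}{r\delta}\sum_e\frac1{p_e}.\tag{6}$$

This already rules out complete trees of growing depth with a fixed loss rate.

## V. Analysis

Unless stated otherwise, $c$, $C$ and $D_0$ denote positive constants that depend only on $r,K,\varepsilon_-,\varepsilon_+$. The values of $c$ and $C$ may change between occurrences.

### A. Missing Information

*Theorem 1:* In every $(r,D,K)$-network with $D\ge D_0$ and loss rates in $[\varepsilon_-,\varepsilon_+]$,

$$I_{\rm miss}\preceq e^{-cD}I_{\rm com}.\tag{7}$$

The proof is in Appendix III. Let $n_{\rm com}(\delta)$ be the value of $n(\delta)$ when every node has a monitor. Inverting $(1-e^{-cD})I_{\rm com}\preceq I_{\rm obs}\preceq I_{\rm com}$ and using (4) yields the following.

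*Corollary:* Under the hypotheses of Theorem 1, $\lambda\ge1-e^{-cD}$ and

$$n_{\rm com}(\delta)\le n(\delta)\le\frac{n_{\rm com}(\delta)}{1-e^{-cD}},\qquad \frac c\delta\sum_e\frac1{p_e}\le n(\delta)\le\frac C\delta\sum_e\frac1{p_e}.\tag{8}$$

A sequence of such networks is scalable if and only if the average of $1/p_e$ over the links stays bounded.

The theorem needs no lower bound on the arrival probabilities. A link that probes rarely reach is hard to estimate, but nearly all the information generated there is still available at the monitors.

### B. Clusters of Disagreement

Why does the missing information not accumulate from layer to layer? Call two nonsource nodes *neighbors* if they belong to a common family. Let $X'$ be a second configuration that agrees with $Y$. A *cluster* is a connected component, under this relation, of the set on which $X$ and $X'$ differ.

For a set $W$, let $\overline W$ consist of $W$ and its children. Each family meets at most one cluster. Let $W_v$ be the cluster that meets the family of $v$, or the empty set if there is none. Thus a cluster $W$ equals $W_v$ exactly when $v\in\overline W$.

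*Lemma 1:* Assume the hypotheses of Theorem 1. Let $X'$ be either $\hat X(Y)$ or a fresh draw from $P_\beta(\cdot\mid Y)$, where $\beta\in\Theta$ and $\|\beta-\theta\|_\infty\le1/D$. Then, for every link $e=(u,v)$,

$$\mathbf E\big[\max(X_u,X'_u)\,|\overline{W_v}|\big]\le e^{-cD}p_e.\tag{9}$$

The proof is in Appendix II. The idea is that losses simplify the network during each probe. Typically, for a fixed fraction of the children of $u$, all the other parents have lost all their copies. These children then depend on $u$ alone, so a wrong state at $u$ is costly to explain. The main difficulty is that this mechanism can fail at many nodes together.

### C. A Finite Number of Probes

Given $\delta\in(0,1)$, put $T=\max\{0,\lceil\log_2(1/(D\delta))\rceil\}$. Divide the probes into batches $i=0,\dots,T$, with sizes proportional to $(T-i+1)4^i$ and rounded down. Use batch 0 for the initialization and batch $i$ for the $i$th EM iteration.

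*Theorem 2:* Assume the hypotheses of Theorem 1, and let $0<\gamma\le1/2$. If

$$n\ge\frac{C\ln(d/\gamma)}{p_{\min}\,\delta^2},\tag{10}$$

then, with probability at least $1-\gamma$, this procedure estimates every $\varepsilon_e$ to within $\delta$.

The proof is in Appendix IV. In particular, the loss rates are identifiable throughout $\Theta$.

Changing one $\theta_e$ by $O(\delta)$ changes the law of the complete data by Kullback–Leibler divergence $O(p_e\delta^2)$. Suppose that $\varepsilon_-<\varepsilon_+$, that $\delta$ is small and that $\gamma=1/4$. The two-point bound and Fano's inequality then require $\Omega((p_{\min}^{-1}+\ln d)/\delta^2)$ probes even if every node is monitored. Hence (10) is optimal up to a factor $O(\ln d)$, and up to a constant when $p_{\min}$ is bounded below.

### D. Critical Loss Rates

We now consider a butterfly with the wiring of a delta network [18]. Fix $m>r\ge2$. For $0\le i\le L$, layer $i+1$ consists of the sequences

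$$(S_1,\dots,S_i,a_{i+1},\dots,a_L),$$

where each $S_j$ is an $r$-element subset of $\{1,\dots,m\}$ and each $a_j$ is an element of $\{1,\dots,m\}$. For $i\ge1$, the parents of this node are obtained by replacing $S_i$ with one of its elements. Each node of layer 1 is fed by a source, and only the last layer has monitors.

Every unobservable node has $D=\binom{m-1}{r-1}$ children. All links have the same true loss rate $\varepsilon$, but their rates are estimated separately.

*Theorem 3:* Fix $r\ge2$ and $\varepsilon_+\in(1-1/r,1)$. There are $C_0$ and $m_0$, depending only on $r$ and $\varepsilon_+$, such that the following holds for fixed $m\ge m_0$ and fixed $\varepsilon$, as $L\to\infty$.

a) If $C_0(\ln D/D)^{1/(r-1)}\le\varepsilon\le\varepsilon_+$, then $\lambda\ge1-1/D$ and

$$\delta\, n(\delta)\asymp\begin{cases}d,&\varepsilon<1-1/r,\\ d\ln d,&\varepsilon=1-1/r,\\ d^{\,g},&\varepsilon>1-1/r,\end{cases}\qquad g=1-\frac{\ln(r(1-\varepsilon))}{\ln\binom mr}.\tag{11}$$

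Here $\asymp$ denotes equality up to factors independent of $L$ and $\delta$.

b) Monitoring is not scalable for any $\varepsilon\in[1-1/r,1)$.

c) If $\kappa=D(2\varepsilon)^{r-1}<1$, then $\lambda\le2\kappa^L$, so monitoring is not scalable. Every link $e$ entering layer 1 then has $(I_{\rm obs})_{ee}\le2\varepsilon\kappa^L$. If $\kappa<r/D$, then also $\delta\,n(\delta)/d\to\infty$.

The proof is in Appendix V. With two parents per node, monitoring is scalable for $C_0\ln D/D\le\varepsilon<1/2$. It is not scalable for $\varepsilon<1/(2D)$ or $\varepsilon\ge1/2$.

The lower transition has a simple interpretation. When losses are rare, a silent node causes about $D\varepsilon^{r-1}$ of its children to be silent. If this number is small, a loss deep in the network leaves no trace at the edge.

## VI. Practical Implications

For networks covered by Theorem 1, adding passive monitors saves at most a fraction $e^{-cD}$ of the probes. The quantity to improve is the arrival probability, and redundancy can improve it without hiding the links.

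The failure at small losses can be repaired by dropping probes deliberately. Suppose every transmission of a probe is suppressed independently with probability $1/4$. True loss rates in $[0,0.2]$ then become effective rates in $[0.25,0.4]$ through a known affine map. The butterfly with $r=2$ is a $(2,D,1)$-network. By monotonicity and Appendix V, its arrival probabilities at these rates are bounded below. For large fixed $D$, Theorem 2 therefore estimates every true loss rate to within $\delta$ from $O(\delta^{-2}\ln d)$ probes, at any depth.

These conclusions are asymptotic, and we have not optimized $D_0$. They also concern probes and iterations only. We give no polynomial-time method for the expectation step or for finding $\hat X(Y)$.

## VII. Conclusion

In layered networks with few parents per node, small overlaps, large comparable fan-outs and loss rates bounded away from 0 and 1, edge monitors retain almost all the information about every link. Scalability then depends only on whether the probes arrive. Butterfly networks have a critical loss rate that does not shrink with the depth, and a second transition below which redundancy hides the losses.

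Two questions remain open: whether the logarithmic gap at the lower transition can be closed, and whether (10) can be attained in polynomial time for every wiring.

## Appendix I
## Arrival Probabilities and Derivation of (4)

Let $\Lambda$ be a set of layers, and let $\mathcal F_\Lambda$ be generated by the states of the links that enter the other layers. Let $R_u(\Lambda)$ be the event that $u$ would be active if every link entering $\Lambda$ passed. This event belongs to $\mathcal F_\Lambda$.

On $R_u(\Lambda)$, use $\mathcal F_\Lambda$ to choose a path from a source to $u$ that would then deliver the probe. At most $|\Lambda|$ of its links enter $\Lambda$, and each passes independently with probability at least $1-\varepsilon_+$. Hence, for $e=(u,v)$,

$$\Pr(R_u(\Lambda))\le(1-\varepsilon_+)^{-|\Lambda|}p_e.\tag{12}$$

Order the nodes by layers. The scores at $v$ have mean zero given the states of all earlier nodes, so $I_{\rm com}$ is block diagonal. The quadratic form of the block at $v$ is

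$$\mathbf E\Big[\Big(\sum_{u\in \mathrm{pa}(v)}a_{uv}X_u\Big)^2\frac{q_v}{1-q_v}\Big],$$

where the integrand is zero if $v$ is dead. The Cauchy–Schwarz inequality gives the upper bound in (4).

Call a nonsource node *cut* if all its incoming links drop. Nodes are cut independently, each with probability at least $\varepsilon_-^r$. The state $X_u$ does not depend on links entering other nodes of its layer. Therefore

$$\Pr(u\text{ is the only active parent of }v)\ge\varepsilon_-^{r(r-1)}p_e.\tag{13}$$

These events are disjoint for different $u$, and $q_v/(1-q_v)\ge\varepsilon_-$ on each. This gives the lower bound. Q.E.D.

## Appendix II
## Proof of Lemma 1

### A. A Bound for One Cluster

Let $x^W$ be $x$ with the states on $W$ reversed. Suppose $W$ is a cluster of the feasible pair $(x,x')$. On the family of a node in $\overline W$, reversing $W$ in both configurations exchanges their patterns. On every other family it changes nothing. Thus, for all $\beta\in\Theta$,

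$$P_\beta(x)P_\beta(x')=P_\beta(x^W)P_\beta(x'^W).\tag{14}$$

In particular, $x^W$ and $x'^W$ are feasible.

Fix a nonempty connected set $W$ of unobservable nodes. Let $G_+$ be the set of nodes that are dead in $X^W$ but not in $X$. Let $G_-$ be the set of nodes that are dead in $X$ but not in $X^W$. Put $\Gamma=|G_+|+|G_-|$.

For each $w\in\overline W$ we construct a function $\phi_w\ge0$ of the states on its family. Write $\Phi_W=\prod_{w\in\overline W}\phi_w$ and $\mu_w=\mathbf E[\phi_w\mid X_{\mathrm{pa}(w)}]$. The construction will give

$$\Pr(W\text{ is a cluster}\mid\text{link states})\le C^{|W|}\Phi_W,\qquad \prod_{w\in\overline W}\mu_w\le C^{|W|}\varepsilon_+^{\Gamma/2}.\tag{15}$$

*1) Posterior draw.* Sum (14) over those $x'$ for which $W$ is a cluster. Since $x'\mapsto x'^W$ is injective and preserves the measurement, the probability in (15) is at most $P_\beta(X^W)/P_\beta(X)$. Being at most 1, it is also at most the square root of this ratio.

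Take $\phi_w=(k_w(X^W)/k_w(X))^{1/2}$. On feasible patterns, (2) gives

$$|\ln k_w^\beta-\ln k_w^\theta|\le C\|\beta-\theta\|_\infty.\tag{16}$$

As $|\overline W|\le2KD|W|$, the first bound in (15) follows. If $\beta=\theta$, it holds without the factor $C^{|W|}$.

By Cauchy–Schwarz, $\mu_w=\sum_{x_w}\sqrt{k_w(x)k_w(x^W)}\le1$. If $w\in(G_+\cup G_-)\setminus W$, one of the two silence probabilities is 1 and the other is at most $\varepsilon_+$, so $\mu_w\le\sqrt{\varepsilon_+}$. There are at least $\Gamma-|W|$ such nodes, which proves the second bound.

*2) The configuration $\hat X$.* If $W$ is a cluster, then $\hat X^W$ is feasible and agrees with $Y$. The number of dead nodes in $\hat X$ exceeds that in $\hat X^W$ by $|G_+|-|G_-|$. Maximality forces $|G_+|\ge|G_-|$. The first bound in (15) therefore holds with

$$\phi_w=\mathbf 1\{k_w(X^W)>0\}\times\begin{cases}\varepsilon_+^{-1/2},&w\in G_+,\\ \varepsilon_+^{1/2},&w\in G_-,\\ 1,&\text{otherwise.}\end{cases}$$

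For $w\in G_+\setminus W$, the indicator requires $w$ to be silent although it has an active parent in $X$. This has conditional probability at most $\varepsilon_+$. Hence $\mu_w\le\sqrt{\varepsilon_+}$ on $(G_+\cup G_-)\setminus W$. Also $\mu_w\le\varepsilon_+^{-1/2}$ on $W$, and $\mu_w\le1$ elsewhere. The second bound follows.

Now let $\Lambda$ contain all layers that meet $\overline W$. Condition on $\mathcal F_\Lambda$ and reveal the layers in order. The links entering each $w\in\overline W$ are still independent of everything revealed before. Therefore $\prod_w(\phi_w/\mu_w)$ has conditional mean at most 1, with $0/0=0$. For any event $E$ on which $\prod_w\mu_w\le a$, it follows that

$$\mathbf E[\Phi_W\mathbf 1_E\mid\mathcal F_\Lambda]\le a.\tag{17}$$

We also need the implication

$$W_v=W\ \text{ and }\ \max(X_u,X_u')=1\quad\Longrightarrow\quad R_u(\Lambda).\tag{18}$$

This is clear if $X_u=1$. Otherwise $X^W_u=X'_u=1$, and we build a path backward from $u$ through nodes active in $X^W$. At a node in a layer of $\Lambda$, feasibility of $X^W$ supplies an active parent. At any other nonsource node, $X$ and $X^W$ agree on its family, so there is a passing link from an active parent. The resulting path proves (18).

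### B. Witnesses

For a child $w$ of $u$, write $\mathrm{co}(u,w)=\mathrm{pa}(w)\setminus\{u\}$. Put $b=D/(rK)$. For each unobservable $u$, fix at least $b$ *selected* children whose sets $\mathrm{co}(u,w)$ are pairwise disjoint. A greedy choice suffices, because each choice removes at most $rK$ candidates.

A selected child $w$ is *private* to $u$ if all nodes of $\mathrm{co}(u,w)$ are cut. This has probability at least $4\rho$, where $\rho=\varepsilon_-^{r^2}/4$. Call $u$ *poor* if it has fewer than $\rho b$ private children.

For a set $J$ of unobservable nodes, let $F(J)$ be the union of $\mathrm{co}(u,w)$ over $u\in J$ and selected children $w$ of $u$. Call $J$ *spread* if it has an ordering $u_1,u_2,\dots$ in which each $u_i$ has at least $b/2$ selected children $w$ with

$$\mathrm{co}(u_i,w)\cap F(\{u_1,\dots,u_{i-1}\})=\emptyset.$$

This property is deterministic. The number of private children among those just specified is a sum of independent indicators with mean at least $2\rho b$. For different $i$, these sums depend on links entering disjoint sets of nodes. The Chernoff bound gives, for spread $J$,

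$$\Pr(\text{all nodes of }J\text{ are poor})\le e^{-\rho b|J|/4}.\tag{19}$$

This event depends only on links entering the layers that meet $J$.

We associate two further sets with $J$:

- $Z_1$ consists of $J$ and all unobservable $u$ such that $\mathrm{co}(u,w)$ meets $F(J)$ for more than $b/2$ selected children $w$.
- $Z$ consists of $Z_1$ and all unobservable $u$ such that $\mathrm{co}(u,w)$ meets $Z_1$ for at least $\rho b/2$ selected children $w$.

A given node belongs to $\mathrm{co}(u,w)$ for at most $rKD$ pairs $(u,w)$. Hence $|Z_1|\le|J|+C|F(J)|$ and $|Z|\le C|Z_1|$. Since $|F(J)|\le rKD|J|$,

$$|Z|\le C_1D|J|.\tag{20}$$

Every node of $Z$ is within three neighbor steps of a node of $J$ in the same layer.

Given the link states and a nonempty connected $W$, choose by a fixed rule a maximal spread set $J$ of poor nodes in $W$. Put $M=W\setminus Z$. We call $(J,M)$ the *witness* of $W$. By maximality, every poor node of $W$ lies in $Z_1$. We claim that

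$$\Gamma\ge c_1D|M|.\tag{21}$$

Let $A$ and $B$ be the sets of nodes of $W$ that are silent and active in $X$, respectively. A node $u\in A\setminus Z_1$ has at least $\rho b$ private children, and all of them lie in $G_-$. Thus

$$\rho b\,|A\setminus Z_1|\le r|G_-|.$$

A node $u\in B\setminus Z$ has at least $\rho b/2$ private children $w$ for which $\mathrm{co}(u,w)$ avoids $Z_1$. Each of them either lies in $G_+$ or has a parent in $A\setminus Z_1$. No child is private to two nodes of $B$, because an active node is not cut. Thus

$$\tfrac12\rho b\,|B\setminus Z|\le|G_+|+KD\,|A\setminus Z_1|.$$

Since $M\subseteq(A\setminus Z_1)\cup(B\setminus Z)$, these two inequalities imply (21).

### C. Summation Over Witnesses

Suppose $W_v\ne\emptyset$ has witness $(J,M)$, and put $t=|J|+|M|$. Then $t\ge1$, and $|\overline{W_v}|\le CD^2t$ by (20).

Every node of $W_v$ is within three steps of $J\cup M$. Hence $J\cup M\cup\{v\}$ is connected when nodes at distance at most seven are joined. Each node has at most $2rKD$ neighbors. The set $J\cup M\cup\{v\}$ can be encoded by a walk from $v$ of length at most $2t$ around a spanning tree. It follows that there are at most $D^{Ct}$ possible witnesses of size $t$.

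Fix one of them. Let $\Lambda$ consist of the layers meeting $J\cup M$ and their immediate successors. Then $|\Lambda|\le2t$, and $\Lambda$ contains all layers meeting $\overline W$ whenever $W\subseteq M\cup Z$. We show that

$$\Pr(W_v\text{ has witness }(J,M)\mid\mathcal F_\Lambda)\le e^{-cDt}.\tag{22}$$

First suppose $|M|>C_2|J|$, where $C_2$ is a large constant. There are $2^{|Z|}$ sets $W$ with $M\subseteq W\subseteq M\cup Z$. By (15), (17) and (21), the probability in (22) is at most

$$2^{|Z|}\,C^{|M|+|Z|}\,\varepsilon_+^{c_1D|M|/2}.$$

Here $|Z|\le C_1D|M|/C_2$. Choosing $C_2$ and then $D_0$ large gives (22). If instead $|M|\le C_2|J|$, then $|J|\ge t/(1+C_2)$, and (22) follows from (19).

Combining (12), (18) and (22), the left side of (9) is at most

$$p_e\sum_{t\ge1}CD^2t\;D^{Ct}(1-\varepsilon_+)^{-2t}e^{-cDt}.$$

For $D\ge D_0$ this is at most $e^{-cD/2}p_e$. Q.E.D.

## Appendix III
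## Proof of Theorem 1

Fix $a\in\mathbb R^d$. Put $f_v=\sum_{u\in\mathrm{pa}(v)}a_{uv}s_{uv}$ and $f=\sum_vf_v$. Let $X'$ be a fresh draw from $P_\theta(\cdot\mid Y)$. Then

$$a^{\mathsf T}I_{\rm miss}\,a=\tfrac12\mathbf E\big(f(X)-f(X')\big)^2.$$

The difference $f(X)-f(X')$ is the sum over clusters $W$ of

$$\xi_W=\sum_{v\in\overline W}\big(f_v(X)-f_v(X')\big).$$

By (14), reversing one cluster in both configurations preserves their joint probability and the set of clusters. It changes the sign of $\xi_W$ for that cluster only. All cross terms therefore have mean zero. Cauchy–Schwarz and the symmetry between $X$ and $X'$ now give

$$a^{\mathsf T}I_{\rm miss}\,a\le2\sum_v\mathbf E\big[|\overline{W_v}|\,f_v(X)^2\big]\le\frac{2r}{(1-\varepsilon_+)^2}\sum_{e=(u,v)}a_e^2\,\mathbf E\big[X_u|\overline{W_v}|\big].$$

Together with (4), this shows that

$$I_{\rm miss}\preceq\frac{2r\,\zeta}{(1-\varepsilon_+)^2\varepsilon_-^{r^2}}\,I_{\rm com},\qquad \zeta=\max_{e=(u,v)}\frac{\mathbf E[X_u|\overline{W_v}|]}{p_e}.\tag{23}$$

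Lemma 1 gives $\zeta\le e^{-cD}$. Decreasing $c$ and increasing $D_0$ proves (7). Q.E.D.

## Appendix IV
## Proof of Theorem 2

Let $\nu_v^*$ be the true law of the pattern on the family of $v$. Call the collection $(\nu_v)$ *$\tau$-accurate* if $|\nu_v(z)-\nu_v^*(z)|\le\tau p_e$ for every link $e=(u,v)$ and every pattern $z$ with $z_u=1$.

*1) The maximization step is stable.* We show that, for $\tau$ below a constant, $\tau$-accurate input yields $\|\beta-\theta\|_\infty\le C\tau$.

The maximization separates over nodes. Fix $v$, index its incoming links by their tails $u$, and let $\ell(\beta)=\sum_z\nu_v(z)\ln k_v^\beta(z)$. The true score has mean zero, so $|\partial_u\ell(\theta)|\le C\tau p_{uv}$. Moreover,

$$-\partial_u\partial_{u'}\ell(\beta)=\sum_{z:\,z_v=1}\nu_v(z)\,z_uz_{u'}\frac{q}{(1-q)^2},$$

where $q\in[\varepsilon_-^r,\varepsilon_+]$ is the silence probability at $z$ under $\beta$.

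Let $H$ be the average of this matrix along the segment from $\theta$ to the maximizer $\beta$. Its entries satisfy $0\le H_{uu'}\le Cp_{uv}$. Keeping only the patterns with one active parent, and using (13), gives $H\succeq c\,\mathrm{diag}(p_{uv})$. Hence $N=\mathrm{diag}(p_{uv})^{-1}H$ has bounded entries, and its principal minors are bounded below by a positive constant.

A theorem of Fiedler and Pták [19] states that, if all principal minors of a real square matrix $N$ are positive, then $\max_u y_u(Ny)_u>0$ for every $y\ne0$. Our matrices have order at most $r$ and lie in a compact set of such matrices. Therefore $\max_uy_u(Ny)_u\ge c\|y\|_\infty^2$.

Take $y=\beta-\theta$. Any coordinate of $\beta$ can be moved toward $\theta$ within $\Theta$, so $y_u\partial_u\ell(\beta)\ge0$. Since $\nabla\ell(\beta)=\nabla\ell(\theta)-Hy$, we obtain $y_u(Ny)_u\le C\tau|y_u|$ for all $u$. Hence $\|y\|_\infty\le C\tau$.

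*2) The bias is small.* Fix $e=(u,v)$ and a pattern $z$ with $z_u=1$. Let $h(x)$ indicate that $x$ has pattern $z$ on the family of $v$. For $X'=\hat X(Y)$, Lemma 1 gives directly

$$|\mathbf E[h(X')-h(X)]|\le e^{-cD}p_e.\tag{24}$$

Now let $X'$ be drawn from $P_\beta(\cdot\mid Y)$, with $\sigma=\|\beta-\theta\|_\infty\le1/D$. Let $Q$ be the joint law of $(X,X')$, and let $\iota$ be the involution that reverses $W_v$ in both configurations. It exchanges the values of $h$, so

$$\mathbf E[h(X')-h(X)]=\tfrac12\sum_{x,x'}\big(h(x')-h(x)\big)\big(Q-Q\circ\iota\big)(x,x').$$

On the support of $Q$,

$$\frac{Q\circ\iota}{Q}(x,x')=\prod_{w\in\overline{W_v}}\frac{k_w^\theta(x')\,k_w^\beta(x)}{k_w^\theta(x)\,k_w^\beta(x')}.$$

By (16), the logarithm of this ratio has absolute value at most $C\sigma|\overline{W_v}|$. Therefore $|Q-Q\circ\iota|\le C\sigma|\overline{W_v}|(Q+Q\circ\iota)$. Since $|h(x')-h(x)|\le\max(x_u,x'_u)$, Lemma 1 gives

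$$|\mathbf E[h(X')-h(X)]|\le C\sigma e^{-cD}p_e.\tag{25}$$

*3) Iteration.* If $\delta\ge1/D$, then $T=0$, and we put $\delta_0=\delta$. Otherwise put $\delta_i=2^{-i}/D$. In both cases $\delta_0\ge1/D$ and $\delta/2<\delta_T\le\delta$. We show inductively that the estimate from batch $i$ is within $\delta_i$ of $\theta$ in every coordinate.

Condition on the earlier batches, and assume the claim for them. Each $\nu_v(z)$ is an average of $n_i$ independent variables in $[0,1]$ with mean $\mathbf Eh(X')$, where $n_i$ is the size of batch $i$. Fix a small constant $c_2$. For $D\ge D_0$, (24) and (25) bound the bias by $c_2\delta_ip_e$, and the mean is at most $2p_e$.

By Bernstein's inequality and a union bound, $(\nu_v)$ is $2c_2\delta_i$-accurate except with probability

$$2^{r+2}d\exp(-c\,n_ip_{\min}\delta_i^2).$$

When it is accurate, part 1 gives error at most $\delta_i$, provided $c_2$ is small enough.

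The batch sizes satisfy $n_i\delta_i^2\ge c(T-i+1)n\delta^2$. If the constant in (10) is large, step $i$ therefore fails with probability at most $\gamma2^{-(T-i+1)}$. These probabilities sum to less than $\gamma$. Finally, $|e^{-\beta_e}-e^{-\theta_e}|\le|\beta_e-\theta_e|$. Q.E.D.

## Appendix V
## Proof of Theorem 3

In this appendix, $c$ and $C$ depend only on $r$ and $\varepsilon_+$.

*1) Missing information.* The bounds (12), (17), (18) and (23) use only the layering and the bound on the number of parents. The same is true of the first bound in (15) for $\beta=\theta$, which holds without the factor $C^{|W|}$. We apply them with $\varepsilon_-=\varepsilon$.

A *module* consists of $m$ nodes of a layer $i\le L$ that differ only in coordinate $i$. Its children correspond to its $r$-element subsets, and different modules have disjoint sets of children.

Split a set $W$ of unobservable nodes into its silent part $A$ and its active part $B$. Suppose a module contains $j$ nodes of one part and $j'\le j$ nodes of the other. Then $j'\le m/2$. The number of its children with a parent in the first part and none in the second is at least

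$$\frac jr\binom{m-j'-1}{r-1}\ge cD(j+j').$$

Sum over modules and discard the children that lie in $W$. For large $m$, at least $cD|W|$ nodes $w\notin W$ remain, and each has different numbers of active parents in $X$ and $X^W$.

The two silence probabilities of such a node are $\varepsilon^i$ and $\varepsilon^{i'}$ for some $i<i'\le r$. Hence

$$\mu_w\le1-\tfrac12\big(\varepsilon^{i/2}-\varepsilon^{i'/2}\big)^2\le1-c\,\varepsilon^{r-1}.$$

Thus $\prod_w\mu_w\le\exp(-cD\varepsilon^{r-1}|W|)$ for every value of $X$. There are at most $D^{Ct}$ connected sets $W$ of size $t$ with $v\in\overline W$. For each, $\overline W$ has at most $2Dt$ nodes and meets at most $2t$ layers. Consequently,

$$\zeta\le\sum_{t\ge1}2Dt\;D^{Ct}(1-\varepsilon_+)^{-2t}\exp(-cD\varepsilon^{r-1}t).$$

Under the hypothesis of a), $D\varepsilon^{r-1}\ge C_0^{r-1}\ln D$ and $\varepsilon^{-r^2}\le D^{r^2}$. For large $C_0$, (23) gives $I_{\rm miss}\preceq I_{\rm com}/D$. Hence $\lambda\ge1-1/D$, and (4) gives $\delta\,n(\delta)\asymp\sum_e1/p_e$.

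*2) Arrival probabilities.* The parents of a node differ in one coordinate, which their ancestors retain. They therefore depend on disjoint sets of links, and any two nodes are joined by at most one directed path.

Let $p_i$ be the probability that a node of layer $i$ is active, and put $\alpha=1-\varepsilon$. Then

$$p_1=\alpha,\qquad p_{i+1}=\psi(p_i),\qquad\psi(p)=1-(1-\alpha p)^r.$$

The function $\psi$ is increasing and concave, and

$$r\alpha p-\binom r2\alpha^2p^2\le\psi(p)\le r\alpha p-\alpha^2p^2.$$

There are three cases.

- If $r\alpha>1$, then $p_i$ converges to the positive fixed point of $\psi$.
- If $r\alpha=1$, then $p_i$ decreases to zero and $1/p_{i+1}-1/p_i\asymp1$. Hence $p_i\asymp1/i$.
- If $r\alpha<1$, then $p_i$ decreases geometrically and $p_{i+1}=r\alpha p_i(1-O(p_i))$. Hence $p_i\asymp(r\alpha)^i$.

From layer 1 on, successive layers grow by the factor $D/r\ge2$. Thus $d\asymp\binom mr^L$ and $\sum_e1/p_e\asymp d/p_L$. With part 1 this proves (11). With (6), applied with $\varepsilon$ in place of $\varepsilon_+$, it proves b).

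*3) Small losses.* Suppose $\kappa<1$. For large $m$ this implies $\varepsilon\le1/4$. We have $1-p_1=\varepsilon$. If $1-p_i\le\varepsilon$, then $1-\alpha p_i\le2\varepsilon$ and $1-p_{i+1}\le(2\varepsilon)^r\le\varepsilon$. By induction, every link fails to deliver the probe with probability at most $2\varepsilon$.

Fix a link $e$ entering layer 1. It leads to $D^L$ monitors, each along a unique path. Changing the state of $e$ changes a given monitor only if, at all $L$ later nodes of that path, the other $r-1$ incoming links fail to deliver. These failures depend on disjoint sets of links. Hence changing $e$ changes $Y$ with probability at most $D^L(2\varepsilon)^{(r-1)L}=\kappa^L$.

Let $P^0$ and $P^1$ be the laws of $Y$ given that $e$ drops and passes, respectively. Their total variation distance is at most $\kappa^L$. The law of $Y$ is $P=\varepsilon P^0+(1-\varepsilon)P^1$, and $P\ge\varepsilon|P^0-P^1|$. Therefore

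$$(I_{\rm obs})_{ee}=\varepsilon^2\sum_y\frac{(P^0(y)-P^1(y))^2}{P(y)}\le2\varepsilon\kappa^L.$$

Since $(I_{\rm com})_{ee}=\varepsilon/(1-\varepsilon)$, we obtain $\lambda\le2\kappa^L$.

There are $m^L$ such links, and $(I_{\rm obs}^{-1})_{ee}\ge1/(I_{\rm obs})_{ee}$ whenever the inverse exists. Hence $\delta\,n(\delta)\ge(m/\kappa)^L/(2\varepsilon)$. Because $d\asymp(mD/r)^L$, this is superlinear in $d$ when $\kappa<r/D$. Q.E.D.

## References

[1] C. Ji and A. Elwalid, "Measurement-based network monitoring and inference: Scalability and missing information," *IEEE J. Select. Areas Commun.*, vol. 20, pp. 714–725, 2002.

[2] R. Cáceres, N. G. Duffield, J. Horowitz, and D. Towsley, "Multicast-based inference of network-internal loss characteristics," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2462–2480, 1999.

[3] T. Bu, N. Duffield, F. Lo Presti, and D. Towsley, "Network tomography on general topologies," in *Proc. ACM SIGMETRICS*, 2002.

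[4] K. Deng, Y. Li, W. Zhu, and J. S. Liu, "Fast parameter estimation in loss tomography for networks of general topology," *Ann. Appl. Statist.*, vol. 10, pp. 144–164, 2016.

[5] P. Sattari, A. Markopoulou, C. Fragouli, and M. Gjoka, "A network coding approach to loss tomography," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[6] Y. Halpern and D. Sontag, "Unsupervised learning of noisy-or Bayesian networks," in *Proc. UAI*, 2013.

[7] S. Arora, R. Ge, T. Ma, and A. Risteski, "Provable learning of noisy-or networks," in *Proc. ACM STOC*, 2017.

[8] S. Arora, A. Bhaskara, R. Ge, and T. Ma, "Provable bounds for learning some deep representations," in *Proc. ICML*, 2014.

[9] Y. Gu and D. B. Dunson, "Bayesian pyramids: Identifiable multilayer discrete latent structure models for discrete data," *J. Roy. Statist. Soc. B*, vol. 85, 2023.

[10] S. Lee and Y. Gu, "Deep discrete encoders: Identifiable deep generative models for rich data with discrete latent layers," arXiv:2501.01414, 2025.

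[11] D. Clancy Jr., H. Lyu, and S. Roch, "Likelihood landscape of binary latent model on a tree," arXiv:2501.17622, 2025.

[12] D. Clancy Jr., H. Lyu, and S. Roch, "Sample complexity of branch-length estimation by maximum likelihood," in *Proc. ICML*, 2025.

[13] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Commun. Math. Phys.*, vol. 152, pp. 161–166, 1993.

[14] R. Peierls, "On Ising's model of ferromagnetism," *Proc. Cambridge Philos. Soc.*, vol. 32, pp. 477–481, 1936.

[15] A. A. Sapozhenko, "On the number of connected subsets with given cardinality of the boundary in bipartite graphs" (in Russian), *Metody Diskret. Analiz.*, no. 45, 1987.

[16] S. Balakrishnan, M. J. Wainwright, and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," *Ann. Statist.*, vol. 45, pp. 77–120, 2017.

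[17] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 39, pp. 1–38, 1977.

[18] J. H. Patel, "Performance of processor-memory interconnections for multiprocessors," *IEEE Trans. Comput.*, vol. C-30, pp. 771–780, 1981.

[19] M. Fiedler and V. Pták, "On matrices with non-positive off-diagonal elements and positive principal minors," *Czechoslovak Math. J.*, vol. 12, pp. 382–400, 1962.
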